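# Impact of the Arithmetic of Load Jump Sizes on Optimal Load Tracking in Chain DC Microgrids

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how the sizes of load jumps affect optimal load tracking and allocation (OLTA) in a DC microgrid whose feeders form a uniform chain. Each load jumps independently with probability $p\le 1/2$ per sample according to a known law, and differences of neighboring loads are observed in Gaussian noise of variance $\sigma^2$. If $\kappa$ is the condition number of the allocation problem, the best linear filter has a mean-square error of order $\kappa$ per feeder, whereas exact knowledge of the previous loads gives order $\sqrt\kappa$. The order attained by the best nonlinear algorithm is shown to depend on number-theoretic properties of the jump sizes. Suppose that there are finitely many sizes. If every nonzero signed sum of $m$ sizes has modulus at least $\exp(-Am^\alpha)$ with $\alpha<1$, then a centralized algorithm attains order $\sqrt\kappa$ when $p(1+\sigma^2)$ is small, and the optimal order is $\kappa$ when $p\sigma^2$ is large. If nonzero sums can be smaller than every exponential in $m$, the optimal order is $\kappa$ however small $p>0$ and $\sigma>0$ are. For two vehicle types, the first case covers all algebraic and almost all current ratios, and the second covers a dense $G_\delta$ set of ratios. The borderline $\alpha=1$ is left open.**

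***Index Terms*—DC microgrids, load variations, nonlinear filtering, Diophantine approximation, phase transitions.**

## NOMENCLATURE

OLTA: Optimal load tracking and allocation
DC: Direct current
MG: Microgrid

## I. INTRODUCTION

DC microgrids (MGs) that supply trolleybus routes must share a changing demand among their feeders while limiting line losses [2]. Xie, Nazari, Wang, Yin, and Chen [1] modeled the loads as random walks observed in noise. They computed the limiting error of a distributed gradient algorithm and optimized its step size. Later work treated Markovian targets [3]. Related results cover general linear tracking algorithms [4], distributed Kalman filters [5], linear estimation from relative measurements [6], and worst-case lower bounds over classes of drifts [7], [8].

The limiting error in [1] involves only two moments of the load variations. However, the load on a feeder changes by whole vehicles, and a fleet contains only a few vehicle types. This paper asks: *for which vehicle currents can this discreteness reduce the order of the tracking error?* If two currents are incommensurate, the possible loads are dense in the real line, and rounding a measurement is of no use. The answer turns out to depend on how well the ratio of the currents can be approximated by rational numbers.

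The closest results come from probability theory. Rebeschini and van Handel [9] proved a phase transition for a filter with binary states. Abbe *et al.* [10] showed that, on a planar grid, noisy differences permit long-range recovery for the group $\mathbb Z_2$ at low noise, but not for the circle. Fröhlich and Spencer [11] proved the roughening transition of integer-valued surfaces, and Garban and Sepúlveda [12] extended it to the reconstruction of a Gaussian field from its values modulo a period. Recent extensions allow tilts [13] and quenched disorder [14], and a similar transition is predicted for monitored integer charges [15]. In all these discrete models, the possible values at a site are separated by a fixed gap. Diophantine separation has been used to decode finite constellations [16], but here the set of possible loads grows without bound and decoding errors persist in time. To the best of our knowledge, an arithmetic condition for the existence of a filtering transition has not been identified before.

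For uniform chains with independent load jumps and Gaussian observation noise, the main contributions are as follows.

1) For finitely many jump sizes whose signed sums obey a stretched-exponential separation bound, we construct a centralized algorithm for small $p(1+\sigma^2)$. It improves the order $\kappa$ of the Kalman filter to the optimal order $\sqrt\kappa$, even when the possible loads are dense.
2) We prove a lower bound of order $\kappa$ for all algorithms under a single overlap condition. The load variations need not be Gaussian, symmetric, or of unbounded support.
3) We deduce that separated sizes lose the improvement when $p\sigma^2$ is large, and that sizes with superexponentially small sums never have it. Hence the critical exponent in the separation bound is one.

The rest of the paper is arranged as follows. Section II formulates the problem, and Section III gives the linear benchmarks. Section IV states the main results, which Section V applies to fleets with two vehicle types. Section VI lists open problems. The proofs are in the Appendix.

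*Notation:* $\|\cdot\|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $(\nabla z)_i=z_{i+1}-z_i$. The standard deviation is $\mathrm{sd}(\cdot)$, and
$$\mathrm{err}(X|\mathcal D)=\big(E(X-E[X|\mathcal D])^2\big)^{1/2}.$$
This is a seminorm in $X$ that is bounded by $\mathrm{sd}(X)$. The letters $c,C$ denote positive constants, and $\asymp$ denotes two-sided bounds up to such constants. They never depend on the number of feeders, the line resistance, or the time.

## II. PROBLEM FORMULATION

### A. Motivating Scenarios

Consider a long route divided into $n\ge2$ sections with one feeder each. A vehicle draws a current determined by its type, and it can switch between the overhead line and its battery. Each switch makes the load of one feeder jump by one of finitely many amounts. We idealize the switches as independent events.

### B. Mathematical Formulation and Assumptions

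Let $u,\ell\in\mathbb R^n$ be the supply and load currents, and let $x\in\mathbb R^{n-1}$ be the line currents. Column $i$ of the incidence matrix $M$ has $1$ in row $i$ and $-1$ in row $i+1$. The OLTA problem of [1] with uniform weights is
$$\min\ \tfrac12\big(r\|x\|^2+\|u\|^2\big)\quad\text{s.t.}\quad u=Mx+\ell,\qquad 0<r\le1. \tag{1}$$
Put $G=rI+M^\top M$ and $H=G^{-1}M^\top$, and let $\kappa$ be the condition number of $G$. The optimal solution at time $k$ is $x^*(k)=-H\ell(k)$. The loads and observations satisfy
$$\ell(k)=\ell(k-1)+\delta(k),\qquad y(k)=Gx^*(k)+d(k)=\nabla\ell(k)+d(k). \tag{2}$$
The initial load is known and is subtracted, so that $\ell(0)=0$.

*Assumption 2.1:* All $\delta_i(k)$ and $d_i(k)$ are independent, and $d_i(k)\sim N(0,\sigma^2)$ with $\sigma>0$. With probability $p\in(0,1/2]$, $\delta_i(k)$ is drawn from a law $\nu$ on $\mathbb R\setminus\{0\}$ with finite second moment. Otherwise it is zero. The parameters $\nu,p,\sigma$ are known.

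Write $\sigma_\delta^2>0$ for the variance of $\delta_i(k)$. When $\nu$ has finite support $\mathcal A$, let $\Gamma\subset\mathbb R$ be the additive group generated by $\mathcal A$. For $g\in\Gamma$, let $\mathrm{len}(g)$ be the least number of terms from $\mathcal A\cup(-\mathcal A)$, with repetition, whose sum is $g$. We consider two classes of jump sizes.

**1) Separated Jump Sizes**

*Assumption 2.2:* $\nu$ has finite support, and there exist $A>0$ and $\alpha\in(0,1)$ such that $|g|\ge\exp(-A\,\mathrm{len}(g)^\alpha)$ for all nonzero $g\in\Gamma$.

**2) Liouville-Type Jump Sizes**

*Assumption 2.3:* $\nu$ has finite support, and for every $A>0$ there exists a nonzero $g\in\Gamma$ with $|g|<\exp(-A\,\mathrm{len}(g))$.

### C. A DC MG Example

*Example 2.1:* Two vehicle types draw currents $1$ and $\theta\in(0,1)$, and $\nu$ is uniform on $\{\pm1,\pm\theta\}$. Replacing $a$ vehicles of the first type by $b$ of the second changes a load by $g=b\theta-a$. A quick replacement that escapes notice is exponentially rare in $a+b$. Once it has happened, about $\sigma^2/g^2$ samples are needed to detect it. The results below make the competition between these two scales precise.

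## III. GLOBAL OPTIMALITY AND LINEAR ALGORITHMS

An algorithm computes $x(k)$ as any measurable function of $\mathcal Y_k=(y(0),\dots,y(k-1))$. The optimal error per feeder is
$$V_k=\inf\ \tfrac1nE\|x(k)-x^*(k)\|^2 .$$
We write $V\asymp\kappa^s$ if both $\liminf_kV_k$ and $\limsup_kV_k$ are of order $\kappa^s$, uniformly in $n$ and $r$.

The nonzero eigenvalues of $MM^\top$ and their unit eigenvectors are
$$\lambda_j=4\sin^2\frac{\pi j}{2n},\qquad v_j(i)=\sqrt{\frac2n}\cos\frac{\pi j(i-1/2)}{n},\qquad 1\le j<n .$$
The vectors $Hv_j$ are orthogonal and $H\mathbf 1=0$. Therefore
$$V_k=\frac1n\sum_{j=1}^{n-1}\frac{\lambda_j}{(r+\lambda_j)^2}\ \mathrm{err}\big(v_j^\top\ell(k)\,\big|\,\mathcal Y_k\big)^2. \tag{3}$$

The following benchmarks are routine.

*Proposition 3.1:* Under *Assumption 2.1*, the limiting error per feeder is

1) of order $\kappa^{1/2}$ for the best algorithm that is also given $\ell(k-1)$;
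2) of order $\kappa$ for the best affine algorithm, which is the Kalman filter;
3) at least $c\kappa^{3/2}$ for the algorithm $x(k+1)=x(k)+\mu(y(k)-Gx(k))$ of [1], for every step size $\mu>0$.

Thus $V$ always lies between the orders $\kappa^{1/2}$ and $\kappa$.

## IV. TRACKING PROPERTIES

### A. Separated Jump Sizes

*Theorem 4.1:* Under *Assumptions 2.1* and *2.2*, there exist $c_\nu,C_\nu>0$, depending only on $\nu$, with the following property. If $p(1+\sigma^2)\le c_\nu$, then for all $n$, all $k\ge1$, and all unit vectors $v\perp\mathbf 1$,
$$\mathrm{err}\big(v^\top\ell(k)\,\big|\,\mathcal Y_k\big)\le C_\nu. \tag{4}$$
Consequently, $V\asymp\kappa^{1/2}$.

*Remark 4.1:* In this regime, observation noise costs only a factor that is independent of the network. The algorithm first estimates the load jumps. Its own mistakes form a new load process with longer but much rarer jumps, and it then estimates those, and so on. A multiscale decoder for $\mathbb Z_2$ appears in [10]. The additional difficulty here is that each level must resolve finer differences than the previous one.

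### B. A General Lower Bound

Fix $m\ge1$, and let $\zeta^\pm(1),\dots,\zeta^\pm(m)$ be $N(0,\sigma^2/3)$ variables, independent of each other and of the loads. Record two noisy copies of one load path together with its exact endpoint:
$$\Xi=\Big((\ell_1(k)+\zeta^+(k))_{k=1}^m,\ (\ell_1(k)+\zeta^-(k))_{k=1}^m,\ \ell_1(m)\Big)\in\mathbb R^{2m+1}.$$
The *overlap* $\omega(m,g)\in[0,1]$ is one minus the total variation distance between the laws of $\Xi$ and $\Xi+g\mathbf 1$. It is even in $g$.

*Theorem 4.2:* There exists an absolute constant $c_0>0$ with the following property. Suppose that *Assumption 2.1* holds and that
$$mg^2\le c_0\,\sigma^2\,\omega(m,g)\quad\text{for some } m\ge1,\ g>0. \tag{5}$$
Then there exists $c>0$ such that, for all $n$ and $j$,
$$\liminf_{k\to\infty}\ \mathrm{err}\big(v_j^\top\ell(k)\,\big|\,\mathcal Y_k\big)^2\ge c\lambda_j^{-1/2}. \tag{6}$$
Consequently, $V\asymp\kappa$.

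*Remark 4.2:* The proof extracts fair bits from the loads by a Bernoulli decomposition (see [17]). It then replaces their sums by a smooth field whose fractional part is disclosed at sparse points. These points are removed scale by scale, in the spirit of [11], by a resampling argument. The deformations are constant on sparse clusters, as in [18], and the last step is the van Trees argument [19].

### C. Dependence on the Jump Sizes

*Theorem 4.3:* Under *Assumption 2.1*, $V\asymp\kappa$ in each of the following cases:

1) $\nu$ has an atom $a$, and $p\sigma^2\ge a^2/(c_0\nu\{a\})$;
2) *Assumption 2.3* holds, with no further condition on $p$ and $\sigma$;
3) $\nu$ has a nonzero absolutely continuous part, with no further condition on $p$ and $\sigma$.

*Remark 4.3:* For separated sizes and $\sigma\ge1$, *Theorems 4.1* and *4.3* locate the transition at $p\asymp\sigma^{-2}$, with constants depending only on $\nu$. For Liouville-type sizes there is no transition, and the Kalman filter is always optimal in order. The lower bounds hold for all algorithms, including distributed ones.

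## V. CASE STUDY FOR EVALUATION

We evaluate the conditions analytically for the fleet of *Example 2.1*.

*Example 5.1:* If $\theta$ is algebraic, Liouville's inequality gives $|b\theta-a|\ge c(|a|+|b|)^{-C}$ whenever $b\theta\ne a$. By the Borel–Cantelli lemma, such a bound also holds for Lebesgue-almost every $\theta$. All these ratios satisfy *Assumption 2.2*. Hence, for each $\sigma$, one has $V\asymp\sqrt\kappa$ for sufficiently small $p$.

*Example 5.2:* For each positive integer $A$, consider the set of $\theta$ such that $0<|b\theta-a|<e^{-A(|a|+|b|)}$ for some integers $a,b$. It is open and contains a punctured neighborhood of every rational number. Thus *Assumption 2.3* holds on a dense $G_\delta$ set, where $V\asymp\kappa$ for all $p$ and $\sigma$. After rescaling to a common variance, every linear algorithm has the same error for these fleets as for those of *Example 5.1*.

*Example 5.3:* Fix $\alpha>0$. Define $\theta$ by the continued fraction whose partial quotient with index $l+1$ is $\lceil\exp(q_l^\alpha)\rceil$, where $q_l$ is the denominator of the $l$-th convergent. The standard bounds for convergents give
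$$\mathrm{dist}(b\theta,\mathbb Z)\ge\frac{e^{-b^\alpha}}{6b}\quad(b\ge1),\qquad \mathrm{dist}(q_l\theta,\mathbb Z)<e^{-q_l^\alpha}.$$
Therefore the order $\sqrt\kappa$ is attained for small $p$ if $\alpha<1$, and it is never attained if $\alpha>1$.

## VI. CONCLUDING REMARKS

For uniform chain MGs, this paper shows that the order of the optimal tracking error depends on the arithmetic of the load jumps. The results concern growth in $\kappa$. The constants are not optimized, and no quantitative gain is claimed for small networks.

Several problems remain open. Jump sizes that satisfy the separation bound with $\alpha=1$, but with no smaller exponent, are not classified. The algorithm of *Theorem 4.1* is centralized and uses the exact sizes, and its communication needs have not been studied. Branched networks and correlated load variations are also not covered.

## APPENDIX

Auxiliary symbols are local to each proof.

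### Proof of *Proposition 3.1*

Put $\vartheta=(r+n^{-2})^{1/2}$. Since $\lambda_j\asymp(j/n)^2$, we have $\kappa\asymp\vartheta^{-2}$. Splitting the sum at $j=n\vartheta$ gives
$$\frac1n\sum_j\frac{\lambda_j^a}{(r+\lambda_j)^b}\asymp\kappa^{\,b-a-1/2},\qquad (a,b)=(1,2),\ (\tfrac12,2),\ (1,3). \tag{7}$$

1) Given $\ell(k-1)$, each $v_j^\top\ell(k)$ has conditional variance $\sigma_\delta^2$. Apply (3) and (7).

2) The modes are uncorrelated, and mode $j$ is observed with gain $\sqrt{\lambda_j}$. The scalar Riccati equation gives the limiting prediction variance
$$\sigma_\delta^2/2+\big(\sigma_\delta^4/4+\sigma_\delta^2\sigma^2/\lambda_j\big)^{1/2}\asymp\lambda_j^{-1/2}.$$
Apply (7).

3) A finite limiting error requires $\mu<2/(r+\lambda_{n-1})<1$. The load variations then contribute to mode $j$ of $x-x^*$ the variance
$$\frac{\sigma_\delta^2\lambda_j(r+\lambda_j)^{-2}}{1-(1-\mu(r+\lambda_j))^2}\ge\frac{\sigma_\delta^2\lambda_j}{2(r+\lambda_j)^3}.$$
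Apply (7). ∎

### Proof of *Theorem 4.1*

**Step 1: Parameters.** Rescale so that $\max_{a\in\mathcal A}|a|=1$. Then $|g|\le\mathrm{len}(g)$. Fix an integer $\beta\ge2$ with $(24\beta)^\alpha\le\beta$, and put $q=810\beta$ and $W=2q+1$. For $j\ge0$, define
$$\varepsilon_j=\varepsilon_0^{\beta^j},\quad L_j=24^j,\quad t_j=\lceil\varepsilon_j^{-1/4}\rceil,\quad \eta_j=\varepsilon_j^{1/16},\quad N_j=24L_j\ln\frac1{\varepsilon_{j+1}}.$$
The constant $\varepsilon_0$ is small and depends only on $\nu$. In particular, the finitely many inequalities of the form $C^{j+1}\varepsilon_j^{c}\le1$ used below hold for all $j$.

Since $N_j=(24\beta)^{j+1}\ln(1/\varepsilon_0)$, we have $A(4N_j)^\alpha\le4A\beta^{j+1}(\ln(1/\varepsilon_0))^\alpha$. For small $\varepsilon_0$, *Assumption 2.2* therefore gives, for all $j$,
$$g\in\Gamma,\quad \mathrm{len}(g)\le4N_j,\quad |g|\le12\eta_j\quad\Longrightarrow\quad g=0. \tag{8}$$

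Define nested partitions $\mathcal P_j$ of $\{1,\dots,n\}$ into intervals, called cells, starting from singletons. If $\mathcal P_j$ has at least $W$ cells, merge consecutive cells into parents with between $W$ and $2W-1$ children. Otherwise, merge all cells into one parent. The parents form $\mathcal P_{j+1}$. A cell of $\mathcal P_j$ has at most $(2W)^j$ elements.

**Step 2: Level-$j$ systems.** A level-$j$ system consists of a process $z(k)\in\Gamma^n$ and data $Y(k)=\nabla z(k)+\xi(k)$, indexed by $k\le0$. Both $z$ and $\xi$ vanish for $k\le-K_j$, where $K_j\ge1$ is deterministic. For $I\in\mathcal P_j$, put
$$X(I,k)=\max_{i\in I}\mathrm{len}\big(z_i(k)-z_i(k-1)\big),\qquad Z(I,k)=\big(z_i(k)-z_i(k-1),\,\xi_i(k)\big)_{i\in I},$$
where $\xi_n=0$. We require the following.

(a) $E\xi_i(k)=0$ and $\mathrm{sd}(\xi_i(k))\le j+2$.

(b) $E[e^{X(I,k)/L_j};\,X(I,k)\ne0]\le\varepsilon_j$.

(c) With the cells numbered consecutively, two families of variables $Z(I,k)$ are independent whenever their index sets are at maximum-norm distance at least 3.

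Condition (b) implies $P(X\neq0)\le\varepsilon_j$ and $EX^2\le2L_j^2\varepsilon_j$.

Let $k^\circ$ be the time in (4), and let $T_0=\lceil\sigma^2\rceil$. Set $\ell$, $d$, and $y$ to zero at nonpositive times. Put $z(k)=\ell(k^\circ-1+kT_0)$. Let $Y(k)$ be the average of the $T_0$ observations ending at that time, minus the constant that centers $\xi(k)$.

The number $B$ of jumps of one feeder in these $T_0$ samples satisfies $E[e^B;B\ne0]\le CpT_0\le\varepsilon_0$ if $c_\nu$ is small. Also, $\mathrm{sd}(\xi_i(k))\le1+2(EB^2)^{1/2}\le2$. Condition (c) follows from *Assumption 2.1*. This is therefore a level-0 system whose data are computed from $\mathcal Y_{k^\circ}$.

**Step 3: One decoding pass.** Take a level-$j$ system, drop the index $j$, and write $\varepsilon'=\varepsilon_{j+1}$. Put $T=(q+1)^2t$. Block $b\le0$ consists of the times in $((b-1)T,bT]$. Divide it into $q+1$ groups, each made of $q+1$ consecutive windows of length $t$.

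Fix a parent $\Pi\in\mathcal P_{j+1}$. In each window, average the vector $(Y_i)_{i,i+1\in\Pi}$. In block $b$, select the first group whose averages are within $2\eta$ of one another in the maximum norm. If there is none, select the first group. Let $\bar Y_b$ be the first average in the selected group.

Call $\Delta\in\Gamma^\Pi$ *admissible* for block $b$ if

- all its entries have length at most $N$;
- it vanishes outside at most $q$ children of $\Pi$;
- $|\nabla\Delta-(\bar Y_b-\bar Y_{b-1})|_\infty\le6\eta$.

Let $\hat\Delta_b$ be the first admissible vector in a fixed order that begins with zero, or zero if there is none. Doing this for every parent defines $w(b)=\sum_{b'\le b}\hat\Delta_{b'}\in\Gamma^n$. The sum is finite and is computed from the data.

**Step 4: Correctness.** A pair consisting of a child $I$ and a window is a *fault* if $X(I,k)\ne0$ somewhere in the window, or if the window average of some $\xi_i$, $i\in I$, exceeds $\eta$ in modulus. By (a)–(c) and Chebyshev's inequality, a given pair is a fault with probability at most
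$$t\varepsilon+(2W)^j\,\frac{5(j+2)^2}{t\eta^2}\le\varepsilon^{1/10}.$$
A window is *clean* if it forms no fault with any child of $\Pi$. Let $\tau_b$ be the first instant of the first clean window in the selected group. If there is no such window, let it be the first instant of the block. The selection uses only differences of $Y$ within the block. Hence $\tau_b$ is a function of the variables $Z$ of $\Pi$ in that block.

Put $\Delta_b=z(\tau_b)-z(\tau_{b-1})$ on $\Pi$. Let $\Sigma$ be the maximum, over the children $I$, of the sum of $X(I,k)$ over blocks $b-1$ and $b$. Call $(\Pi,b)$ *good* if these two blocks contain at most $q$ faults and $\Sigma\le N$.

Suppose that $(\Pi,b)$ is good. Each of the two blocks has a group of clean windows, and that group passes the test. So the selected group passes the test, and it contains a clean window. This gives $|\bar Y_b-\nabla z(\tau_b)|_\infty\le3\eta$ on $\Pi$, and likewise for $b-1$. Thus $\Delta_b$ is admissible.

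Each entry of $\nabla(\Delta_b-\hat\Delta_b)$ then has length at most $4N$ and modulus at most $12\eta$. By (8), $\Delta_b-\hat\Delta_b$ is constant on $\Pi$. Unless $\Pi$ is the whole chain, it has at least $2q+1$ children. Both vectors vanish on one of them, so the constant is zero.

We next bound the probability that $(\Pi,b)$ is not good. Among more than $q$ faults, at least $q/9$ have the same child and window indices modulo 3, and such faults are independent. More than $q$ faults therefore occur with probability at most
$$2^{4W(q+1)^2}\varepsilon^{q/90}\le(\varepsilon')^8 .$$
For each child, apply Hölder's inequality to the three residue classes of time. This gives $Ee^{\Sigma/(3L)}\le2W(1+\varepsilon)^{2T}\le4W$. Since $e^{-N/(3L)}=(\varepsilon')^8$,
$$P\big((\Pi,b)\text{ is not good}\big)\le(4W+1)(\varepsilon')^8. \tag{9}$$

**Step 5: The next system.** For each $i$, use the times $\tau_b$ of its parent to define
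$$z_i'(b)=z_i(\tau_b)-w_i(b),\qquad \gamma_i(b)=z_i(bT)-z_i(\tau_b).$$
If the parent is the whole chain, subtract $z'_1(b)\mathbf 1$ from $z'(b)$. In both cases,
$$z(bT)=w(b)+\gamma(b)+z'(b)\quad\text{modulo multiples of }\mathbf 1, \tag{10}$$
and
$$E\gamma_i(b)^2\le2T^2L^2\varepsilon\le\varepsilon^{1/3}. \tag{11}$$
The new data are $Y'(b)=Y(bT)-\nabla w(b)-E\nabla\gamma(b)$. They equal $\nabla z'(b)+\xi'(b)$ with $\xi'(b)=\xi(bT)+\nabla\gamma(b)-E\nabla\gamma(b)$. By (11), condition (a) holds at level $j+1$.

By Step 4, $X'(\Pi,b)=0$ on the good event. In all cases, $X'(\Pi,b)\le2(\Sigma+N)$. By (9) and the Cauchy–Schwarz inequality,
$$E[e^{X'/(24L)};X'\ne0]\le e^{N/(12L)}\big(Ee^{\Sigma/(6L)}\big)^{1/2}\big((4W+1)(\varepsilon')^8\big)^{1/2}\le(4W+1)(\varepsilon')^2\le\varepsilon'.$$
This is (b).

The variable $Z'(\Pi,b)$ depends only on the variables $Z$ of $\Pi$ and its right neighbor in blocks $b-1$ and $b$. Indices at distance at least 3 thus use regions separated by a whole parent or a whole block, which gives (c). We have obtained a level-$(j+1)$ system with $K_{j+1}=\lceil K_j/T\rceil$.

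**Step 6: Summation.** Iterate, marking levels by superscripts. For a unit vector $v\perp\mathbf 1$, (10) gives
$$v^\top\ell(k^\circ-1)=\sum_{j<J}v^\top w^j(0)+\sum_{j<J}v^\top\gamma^j(0)+v^\top z^J(0).$$
The first sum is computed from the data. For large $J$ we have $K_J=1$, so $E(z_i^J(0))^2\le2L_J^2\varepsilon_J\to0$. Entries of $\gamma^j(0)$ in distinct nonadjacent parents are independent. By (11),
$$\mathrm{err}\big(v^\top\ell(k^\circ)\,|\,\mathcal Y_{k^\circ}\big)\le\sigma_\delta+\sum_{j\ge0}\big(3(2W)^{j+1}\varepsilon_j^{1/3}\big)^{1/2}\le C_\nu .$$
The order of $V$ follows from (3), (7), and *Proposition 3.1*. ∎

### An Auxiliary Smooth Model

Consider the grid $\{1,\dots,n\}\times\{0,\dots,K\}$, with edges directed to the right and upward. The second coordinate is called the height. Distances are in the maximum norm, $B(z,s)$ is the ball in the grid, and $\nabla_e$ is the difference along the edge $e$.

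The edges carry independent noises $\xi_e$, which are scalar on vertical edges and may be vectors on horizontal edges. Their densities $w_e$ are smooth and compactly supported, and
$$\int(\partial_{\mathbf 1}w_e)^2/w_e\le\epsilon, \tag{12}$$
where $\partial_{\mathbf 1}$ is the derivative in the direction $\mathbf 1$. Each vertical density is supported in an interval of length $D$.

Define $\psi$ by $\psi=0$ at height zero and $\nabla_e\psi=-\xi_e$ on vertical edges. Put $Y_e=(\nabla_e\psi)\mathbf 1+\xi_e$. Independently of $\xi$, a random set $S_0$ contains each vertex independently, with probability at most $\epsilon$. The *patch* of a vertex $x$ is the set of edges inside $B(x,1)$. The data $\mathcal D_0$ consist of $Y$, $S_0$, the noises on the patches of $S_0$, and $\psi\bmod1$ on $S_0$.

*Lemma A.1:* There exist absolute constants $\epsilon,c,C>0$ such that, for all $n$ and all $(\lambda,v)=(\lambda_j,v_j)$,
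$$\liminf_{K\to\infty}\ \mathrm{err}\big(v^\top\psi(\cdot,K)\,|\,\mathcal D_0\big)\ge c\lambda^{-1/4}-C(1+D).$$

*Proof:* We may assume that $\vartheta=\sqrt\lambda\le1/10$, since otherwise the right side can be made negative.

**Step 1: Deformations.** Let $f\not\equiv0$ be a function on the grid that vanishes at height zero. Put $u=((\nabla_ef)\mathbf 1)_e$ and $\mathcal E(f)=\sum_e(\nabla_ef)^2$. Decompose $\xi=\xi^\perp+tu$ orthogonally. Increasing $t$ by $t_0$ leaves $Y$ unchanged and changes $\psi$ by $-t_0f$.

Let $h$ be the conditional density of $t$ given $\xi^\perp$. It is smooth and compactly supported. Both $h$ and $t$ depend only on the noises where $u\ne0$. The score
$$U=h'(t)/h(t)=\sum_e(\nabla_ef)\,\partial_{\mathbf 1}\ln w_e(\xi_e)$$
is a sum of independent centered terms. By (12),
$$EU^2\le\epsilon\,\mathcal E(f). \tag{13}$$
Put $\bar h(t)=\sum_{l\in\mathbb Z}h(t+l)$ and $h_*=\min\bar h$. Since $\bar h$ has mean one over a period, $1-h_*\le\int|h'|$. Hence
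$$E(1-h_*)\le E|U|\le\sqrt{\epsilon\,\mathcal E(f)}. \tag{14}$$

**Step 2: Construction.** Put $s_j=50^{j+1}$. We construct decreasing vertex sets $S_j$, increasing edge sets $F_j$, and noises $\xi^j$, starting from $F_0=\emptyset$ and $\xi^0=\xi$. Each $\xi^j$ gives the same $Y$, and its field is denoted by $\psi^j$. Write $\mathcal H_j=(S_0,\dots,S_j)$, which will determine $F_j$.

An edge is *frozen* if it lies in $F_j$ or in a patch of $S_j$. The *clusters* are the connected components of the grid with edge set $F_j$, and $\rho_j(y)$ is the diameter of the cluster of $y$. We maintain three properties.

(i) Given $\mathcal H_j$ and the frozen noises, the other $\xi^j_e$ are independent with densities $w_e$.

(ii) $\rho_j(y)\le s_j$ for all $y$.

(iii) The restrictions of $S_j,F_j,\xi^j$ to a vertex $y$ and its incident edges depend only on the independent inputs within distance $s_j$ of $y$. The inputs are $\xi$, the indicators of $S_0$, and auxiliary random numbers attached to the vertices.

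Write $s=s_j$. A point of $S_j$ is *isolated* if no point of $S_j$ is at a distance in $(2s,30s]$ from it. Being within distance $2s$ is an equivalence relation on isolated points. The lexicographically first point of a class is a *center* if its height exceeds $10s$. Distinct centers are more than $30s$ apart.

For a center $z$, let $f_0(y)$ equal $1$ for $|y-z|_\infty\le7s$ and $0$ for $|y-z|_\infty\ge8s$, and interpolate linearly in the distance. Let $f(y)$ be the maximum of $f_0$ on the cluster of $y$. By (ii), $f=1$ on $B(z,7s)$ and $f=0$ at distances of at least $9s$. By isolation, $f$ is constant on every patch of $S_j$. So $\nabla f$ vanishes on all frozen edges, and Step 1 applies conditionally. For an edge $e$ with ends $y,y'$,
$$|\nabla_ef|\le\big(1+\rho_j(y)+\rho_j(y')\big)/s. \tag{15}$$

At each center $z$, perform the following operations with fresh randomness.

- Replace the coordinate $t$ by a new draw $t'$ from $h$.
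- Declare a *success* with probability $h_*/\bar h(t)$, using the old value $t$.
- Add all edges inside $B(z,10s)$ to $F_j$.
- On a success, delete the points of $B(z,2s)$ from $S_j$.

This defines level $j+1$. The patches of the deleted points lie in $F_{j+1}$, so frozen edges stay frozen. All noises that were inspected or changed are now frozen, which gives (i). No old cluster meets two of the new balls, so each changed cluster lies in some $B(z,11s)$. This gives (ii). The outcome at $y$ depends only on the level-$j$ configuration within distance $42s$, which gives (iii). The same locality holds for $\psi^{j+1}(y)-\psi^j(y)$.

**Step 3: Sparsity.** We claim that, for small $\epsilon$,
$$P(x\in S_j)\le\pi_j:=\epsilon\,50^{-6j}\quad\text{if the height of $x$ exceeds } s_j. \tag{16}$$
This holds for $j=0$. Assume that it holds up to level $j$. If the cluster of $y$ last changed in step $i<j$, then its diameter is at most $22s_i$, and $S_i$ meets $B(y,11s_i)$. For $y$ of height greater than $s_j$, it follows that
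$$E\rho_j(y)^2\le\sum_{i<j}(22s_i)^2(23s_i)^2\pi_i\le C\epsilon\le1. \tag{17}$$

Let $x$ have height greater than $s_{j+1}$. By (iii), the probability that $x$ belongs to $S_j$ and is not isolated is at most $(61s)^2\pi_j^2\le C\epsilon\pi_j$.

If $x$ is isolated, there is a center within distance $2s$ of it. By (15), the function $f$ of that center satisfies $\mathcal E(f)\le CR_x$, where
$$R_x=s^{-2}\sum_{5s\le|y-x|_\infty\le11s}(1+\rho_j(y))^2 .$$
By (17), $ER_x\le C$. By (ii) and (iii), $R_x$ depends only on inputs at distance at least $3s$ from $x$. It is therefore independent of the event $\{x\in S_j\}$.

The probability of success given $\xi^\perp$ is $\int h\,h_*/\bar h=h_*$. Applying (14) conditionally on $\mathcal H_j$, we obtain
$$P(x\in S_{j+1})\le C\epsilon\pi_j+C\sqrt\epsilon\,\pi_j\le50^{-6}\pi_j$$
for a small absolute $\epsilon$. This proves (16).

**Step 4: Comparison of the data.** Let $\mathcal D_j$ consist of $Y$, $\mathcal H_j$, the frozen noises, and $\psi^j\bmod1$ on $S_j$. Put $X_j=v^\top\psi^j(\cdot,K)$.

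Inside each ball $B(z,2s)$ around a center, the differences of $\psi^j$ equal those of $\psi^{j+1}$, and the latter are known from $\mathcal D_{j+1}$. At the points of $S_j$ outside these balls, nothing has changed. Thus $\mathcal D_j$ is a function of $\mathcal D_{j+1}$ and the values at the centers of
$$\psi^j(z)=\psi^{j+1}(z)+t'-t\pmod 1. \tag{18}$$

Condition on $\xi^{j+1}$ and $\mathcal H_{j+1}$. The old coordinates $t$ of the different centers are then independent. There are two cases.

- After a success, $t$ has density $h/\bar h$. Its periodization is identically one, so (18) is uniform modulo one.
- After a failure, $t$ has density proportional to $h(1-h_*/\bar h)$. The law of (18) is determined by $h$, $t'$, and $\psi^{j+1}(z)\bmod1$. All three are known from $\mathcal D_{j+1}$, because $z\in S_{j+1}$.

Hence $\mathcal D_j$ and $\xi^{j+1}$ are conditionally independent given $\mathcal D_{j+1}$. It follows that $\mathrm{err}(X_{j+1}|\mathcal D_j)\ge\mathrm{err}(X_{j+1}|\mathcal D_{j+1})$, and so
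$$\mathrm{err}(X_j|\mathcal D_j)\ge\mathrm{err}(X_{j+1}|\mathcal D_{j+1})-\mathrm{sd}(X_{j+1}-X_j).$$

The difference $\psi^{j+1}(y)-\psi^j(y)$ vanishes unless $S_j$ meets $B(y,10s)$. Summing along a downward path to a point where $f=0$ bounds its modulus by $20sD$. Its values at points more than $100s$ apart are independent. For $K>s_{j+1}$, (16) thus gives
$$\mathrm{sd}(X_{j+1}-X_j)^2\le CD^2s^5\pi_j\le CD^2\,50^{-j}.$$
Consequently, for $K>s_J$,
$$\mathrm{err}(X_0|\mathcal D_0)\ge\mathrm{err}(X_J|\mathcal D_J)-CD. \tag{19}$$

**Step 5: The final deformation.** Choose $J$ so that $4n\pi_J/\vartheta\le1/5$, and let $K>s_J+4/\vartheta$. The event $\mathcal B$ that $S_J$ meets the top $\lfloor4/\vartheta\rfloor$ rows has probability at most $1/5$. Put
$$f_0(i,b)=v(i)\max\{0,\,1-\vartheta(K-b)\}.$$
Since $|v(i)|\le\sqrt{2/n}$ and $|v(i+1)-v(i)|\le\vartheta\sqrt{2/n}$, this function has Lipschitz constant at most $3\vartheta/\sqrt n$.

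On $\mathcal B$, set $f=0$. Otherwise, let $f$ take on each cluster a value of $f_0$ of least modulus in that cluster. Then $|f|\le|f_0|$, and off $\mathcal B$ we have $|f-f_0|\le3\vartheta\rho_J/\sqrt n$. In particular, $f$ vanishes on $S_J$, and $\nabla f$ vanishes on the frozen edges. By (17),
$$E\,\mathcal E(f)\le C\vartheta,\qquad E\,v^\top f(\cdot,K)\ge1-3\vartheta-\tfrac15\ge\tfrac12 .$$

Along the deformation by $f$, the data $\mathcal D_J$ are constant, while $X_J$ has derivative $-v^\top f(\cdot,K)$. Take $U=0$ when $f=0$. Integration by parts against $h$ gives
$$E\big[(X_J-E[X_J|\mathcal D_J])\,U\big]=E\,v^\top f(\cdot,K).$$
By (13) and the Cauchy–Schwarz inequality, $\mathrm{err}(X_J|\mathcal D_J)\ge c\vartheta^{-1/2}$. Together with (19), this proves the lemma. ∎

### Proof of *Theorem 4.2*

Take $\epsilon$ from *Lemma A.1*, and write $\omega=\omega(m,g)$, which is positive by (5). Let $N\ge6/\epsilon$ be an absolute integer, fixed in Step 2. Put $T=\lceil2N/\omega\rceil\le3N/\omega$. Giving the observer more information can only reduce the error.

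**Step 1: Hidden bits.** Reveal $y(k)$ and the loads up to the time $k_0<mT$ for which $k-k_0=KmT$ with $K$ an integer. Divide the remaining time into $K$ blocks, each with $T$ windows of $m$ samples. Write $d_i=\zeta^-_{i+1}-\zeta_i^++d_i^0$ with independent $N(0,\sigma^2/3)$ terms. Then
$$y_i=(\ell_{i+1}+\zeta_{i+1}^-)-(\ell_i+\zeta_i^+)+d_i^0 .$$
When the load is measured from the start of the window, each feeder and window gives an independent copy of $\Xi$.

The minimum of the laws of $\Xi$ and $\Xi-g\mathbf 1$ is a measure of mass $\omega$. Both this measure and its translate by $g\mathbf 1$ are dominated by the law of $\Xi$, and so is their average. We may therefore write
$$\Xi=\Xi^0+g\chi B\,\mathbf 1,$$
where $\chi\in\{0,1\}$, $P(\chi=1)=\omega$, and $B$ is a fair bit independent of $(\Xi^0,\chi)$.

Reveal all $\Xi^0$ and $\chi$. A block of a feeder is *short* if fewer than $N$ of its windows have $\chi=1$. By Chebyshev's inequality, this has probability at most $2/N\le\epsilon/3$. In each block that is not short, hide the bits of the first $N$ such windows. Reveal all other bits.

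Let $z_i$ be the running sum of the hidden bits of feeder $i$. After known terms are subtracted, the observations are $g\nabla z+d^0$, and the target is $gv_j^\top z$ at the final time.

For one line, a block splits into at most $2N+1$ known intervals on which $(\nabla z)_i$ is constant. The interval averages, divided by $g$, are sufficient statistics. By (5), their noise variances are at least
$$s^2=\frac{\sigma^2}{3g^2mT}\ge\frac1{9Nc_0}. \tag{20}$$
Lower each variance to $s^2$, and add independent readings of these intervals until there are exactly $2N+1$ readings per line and block.

**Step 2: Smoothing.** For $0\le b\le K$, let $\phi_i(b)$ be the value of $z_i$ after $b$ blocks plus an independent uniform variable on $[0,1)$. Given the variables $\chi$, the $\phi_i$ are independent Markov chains. The law of each increment depends on the current state only modulo one.

In a block that is not short, the transition density is the $\mathrm{Bin}(N,1/2)$ mass at $\lfloor\phi'\rfloor-\lfloor\phi\rfloor$. This integer differs from $\phi'-\phi$ by less than one. Given the chains, the hidden bits of the block are a uniform arrangement with this sum.

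Given the chains and the bits, the reading vector of line $i$ in block $b+1$ is Gaussian with covariance $s^2I$. Its mean is $(\nabla\phi(b))_i\mathbf 1+\varrho$, where $|\varrho|_\infty\le N+1$.

In any dimension, the standard normal density $\varphi$ admits a smooth compactly supported density $w\le(1+\epsilon/6)\varphi$ of finite Fisher information. To obtain it, multiply $\varphi$ by the square of a wide cutoff and normalize. We use this fact twice.

- In dimension one, center $w$ at $N/2$ and scale it by $\sqrt N/2$, obtaining $w_{\rm v}$. By the local limit theorem, for large $N$ the above transition density is at least $(1-\epsilon/3)w_{\rm v}(\phi'-\phi)$. Also, (12) holds for large $N$. Fix such an $N$. The support length $D$ is then absolute.
- In dimension $2N+1$, scale $w$ by $s$, obtaining $w_{\rm h}$. For large $s$, the $N(\varrho,s^2I)$ density is at least $(1-\epsilon/3)w_{\rm h}$ for all $|\varrho|_\infty\le N+1$, and (12) holds. By (20), a small absolute $c_0$ ensures this.

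Each such transition, and each reading vector, can thus be generated with an independent coin. With probability $1-\epsilon/3$, the increment is drawn from $w_{\rm v}$, or the reading is $(\nabla\phi(b))_i\mathbf 1$ plus a draw from $w_{\rm h}$. Otherwise the residual law is used.

For $b<K$, put $(i,b)$ in $S_0$ if block $b+1$ of feeder $i$ is short, or if its transition or the reading of line $i$ in that block uses a residual law. These events are independent and have probability at most $\epsilon$.

**Step 3: Simulation.** Take the auxiliary model with this law of $S_0$, with vertical increments of $\psi$ of density $w_{\rm v}$, and with horizontal noises of density $w_{\rm h}$. We show that an observer with $\mathcal D_0$ and private randomness can generate $\phi-\psi$ and all the readings, with the correct joint law of $(\chi,\phi,\text{readings})$.

The observer draws the variables $\chi$ and the coins conditionally on $S_0$. It also draws $\phi(0)$ and the random permutations that arrange the bits. It then proceeds upward.

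For a transition that uses $w_{\rm v}$, the increment of $\phi$ is defined to be that of $\psi$, so $\phi-\psi$ does not change. Every other transition starts at a point of $S_0$. There the observer knows $\phi\bmod1$ and the increment of $\psi$. It can therefore draw the increment of $\phi$ from the required law and update $\phi-\psi$.

A reading that uses $w_{\rm h}$ is $Y_e+\nabla_e(\phi-\psi)\mathbf 1$. A residual reading occurs at a point of $S_0$. The data at this point and on its patch give the differences and fractional parts of $\phi$ at the four corners of the block. These determine $(\nabla\phi(b))_i$, the bits of both feeders, and $\varrho$. So the observer can draw this reading as well.

The final value of $z$ is $\psi(\cdot,K)$, plus a known vector, minus the independent uniform variables of Step 2. Hence
$$\mathrm{err}\big(v_j^\top\ell(k)|\mathcal Y_k\big)\ge g\,\big(\mathrm{err}(v_j^\top\psi(\cdot,K)|\mathcal D_0)-1\big).$$
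By *Lemma A.1*, the lower limit of the left side is at least $g(c\lambda_j^{-1/4}-C)$. It is also at least $\sigma_\delta$, because $\delta(k)$ is independent of $\mathcal Y_k$ and $\ell(k-1)$. These two bounds imply (6). The order of $V$ follows from (3), (7), and *Proposition 3.1*. ∎

### Proof of *Theorem 4.3*

It suffices to verify (5). For $m=1$, $\omega(1,g)$ equals the overlap of the laws of $\delta_1(1)$ and $\delta_1(1)+g$.

1) Since $p\le1/2$, the laws of $\delta_1(1)$ and $\delta_1(1)+a$ both give mass at least $p\nu\{a\}$ to $a$. Thus $\omega(1,|a|)\ge p\nu\{a\}$.

2) Put $\bar a=\max_{a\in\mathcal A}|a|$, and let $\pi_0$ be the least atom mass of $\delta_1(1)$. Take $g\in\Gamma$ with $0<g\le\bar a$, and write it as a sum of $m=\mathrm{len}(g)$ terms $\pm a$ with $a\in\mathcal A$.

Order the terms so that all partial sums lie in $[-\bar a,\bar a]$. To do so, add a positive term when the current sum is nonpositive, and a negative term otherwise. Once one sign is exhausted, the sums move monotonically to $g$.

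Define two sequences of increments. For a term $+a$, the first sequence has $a$ and the second has $0$. For a term $-a$, the first has $0$ and the second has $a$. Each sequence has probability at least $\pi_0^m$.

Compare $\Xi$ given the first sequence with $\Xi+g\mathbf 1$ given the second. Their last coordinates coincide. Their other $2m$ coordinates are independent Gaussians of variance $\sigma^2/3$, whose means differ by at most $2\bar a$. The inequality $\int\min(f_1,f_2)\ge\frac12\big(\int\sqrt{f_1f_2}\big)^2$ gives
$$\omega(m,g)\ge\tfrac12\big(\pi_0\,e^{-6\bar a^2/\sigma^2}\big)^m .$$
By *Assumption 2.3*, we can choose $g<e^{-Am}$ with $A$ as large as we wish. Then (5) holds.

3) Let $f$ be the density of the absolutely continuous part of $\nu$. By continuity of translation in $L^1$,
$$\omega(1,g)\ge p\int\min\{f(x),f(x-g)\}\,dx\ \longrightarrow\ p\int f>0\qquad(g\to0).$$
Hence (5) holds for small $g$. ∎
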